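\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand*\der{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Optimal Accuracy of the Hunter in Treasure Search Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treasure Search Optimization (TSO) couples a swarm of noisy explorers to a single hunter. Sharma showed that, under a variance-matching condition, its mean-field limit has a steady state whose hunter is within $\mathcal O(1/\alpha)$ of the global minimizer, where $\alpha$ is the weight parameter. We prove that the particle system itself attains this accuracy. With $N$ explorers in $\R^d$, the error of the hunter is $\mathcal O(1/\alpha+N^{-2/d})$ plus an exponentially decaying transient, up to times exponential in $N$. The constants are independent of $\alpha$ and $N$. We need no variance matching, no smoothing of the acceptance rule and no initial mass near the minimizer. The bound is optimal: order $\alpha^{d/2}$ explorers are sufficient, and in general necessary, for the rate $1/\alpha$. For large $\alpha$ the hunter is much more accurate than every explorer, since the nearest one is at distance at least of order $N^{-1/d}$. For the mean-field system we show that the steady state is unique and attracts all solutions exponentially, and we compute its leading bias.

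\medskip
{\small\noindent\textbf{\textit{AMS subject classifications.}} 90C26, 60H10, 65C35, 60J76}
\end{abstract}

\section{Introduction}

Interacting particle methods for global optimization are usually analyzed in two stages. One first locates the long-time limit of a mean-field equation by the Laplace principle, which requires a large weight parameter $\alpha$. One then transfers the conclusion to $N$ particles, with constants that deteriorate as $\alpha$ grows. This leaves open how many particles are really needed to see the mean-field accuracy.

\paragraph{Consensus dynamics with persistent noise.}
Consensus-based optimization (CBO) was introduced in \cite{PTTM17} and analyzed in \cite{CCTT18,FKR24}. For CBO with additive noise, Fornasier, Huang, Klemenc and Malaspina \cite{FHKM26} prove exponential convergence of the mean-field law to a unique Gaussian equilibrium, for $\alpha$ above a threshold that may depend on the initial law. Haug \cite{Hau26} gives the corresponding particle approximation on finite time intervals. Bianchi, Dragomir and Priser \cite{BDP25} treat a clipped time-discrete scheme with noise variance of order $1/\alpha$. They obtain a long-time error of order $\alpha^{-1/2}$ for each particle, plus finite-$N$ terms with $\alpha$-dependent constants. Time-uniform mean-field limits for other CBO models are proved in \cite{GHKV25,CLS25}. None of these models has a hunter.

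\paragraph{Treasure Search Optimization.}
In the TSO method of Sharma \cite{Sha26}, the explorers diffuse and jump with persistent noise. A hunter relaxes toward their weighted average, and at Poisson times it jumps there if this lowers the objective $f$. The accuracy guarantee is \cite[Theorem~3.1]{Sha26}. It assumes that $f$ grows quadratically, that $f$ is $C^4$ near a unique non-degenerate minimizer $x_{\min}$, and that the diffusion and jump variances match. It concludes that, for large $\alpha$, the mean-field system has a Gaussian steady state centered within $C/\alpha$ of $x_{\min}$. Convergence to that state and the behavior of the finite system are left open there. We extend this theorem to the dynamics, both for finite $N$ and in the limit.

\paragraph{Contributions.}
All results concern the discontinuous acceptance rule and hold without variance matching.
\begin{itemize}
\item[(i)] For $N$ explorers, we bound the error of the hunter by
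\[
C\bigl(e^{-\beta t/2}+\alpha^{-1}+N^{-2/d}\bigr),\qquad t\le e^{c_0N},
\]
where $\beta$ is its relaxation rate and $C,c_0$ are independent of $\alpha$ and $N$ (Theorem~\ref{thm:main}). The explorers themselves typically stay at distance at least of order $N^{-1/d}$ from $x_{\min}$. This quantifies what the hunter adds to the swarm.
\item[(ii)] In every dimension, we give a smooth objective for which the order $\alpha^{-1}+N^{-2/d}$ is attained for all large $\alpha$ and $N$ (Theorem~\ref{thm:lower}).
\item[(iii)] For the mean-field system, we prove that the steady state, which need not be Gaussian, is unique and globally exponentially attracting along every path of the common noise. The threshold on $\alpha$ is independent of the initial data. We also identify the coefficient of $1/\alpha$ in the bias (Theorem~\ref{thm:mf}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} recalls the model and confines the consensus point to a ball. Section~\ref{sec:mf} treats the mean-field steady state. Section~\ref{sec:finite} proves the upper and lower bounds for finite $N$, and can be read without Section~\ref{sec:mf}.

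\paragraph{Notation.}
We write $B_r$ for the closed ball of radius $r$ about the origin and $\|\cdot\|_k$ for the norm of $L^k(\PP)$. The density of $\mathcal N(0,vI_d)$ is $\varphi_v$, and $P_vq=\varphi_v*q$. We set $\nu=\mathcal N(0,I_d)$. Integrals with no measure indicated are Lebesgue integrals. For a probability measure $\mu$,
\[
\m^\alpha(\mu)=\frac{\int xe^{-\alpha f(x)}\mu(\der x)}{\int e^{-\alpha f(x)}\mu(\der x)} .
\]
The constants $c,C>0$ may change from line to line. They never depend on $\alpha$, $N$ or $t$.

\section{The TSO dynamics}\label{sec:model}

Fix parameters $\eta_1,\sigma,\sigma_J,\kappa_1,\kappa_2,\beta>0$, $\eta_2,\lambda_J,\lambda_Y\ge0$ and $\phi\in(0,\pi/2)$. Put $a=\eta_1+\eta_2$ and $\lambda=a+\lambda_J(1-\cos\phi)$. Given a consensus point $m_t$ and a hunter position $Y_t$, let
\[
b_t=\eta_1m_t+\eta_2Y_t,\qquad \mathrm M_t=\frac{\kappa_1m_t+\kappa_2Y_t}{\kappa_1+\kappa_2}.
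\]
The particle system of \cite{Sha26} is
\begin{align}
\der X^i_t&=(b_t-aX^i_t)\der t+\sigma\der W^i_t
+\int\bigl[(1-\cos\phi)(\mathrm M_{t-}-X^i_{t-})+\sigma_J\sin\phi\,z\bigr]N^i(\der t,\der z),\label{eq:X}\\
\der Y_t&=-\beta(Y_t-m_t)\der t+(m_{t-}-Y_{t-})\mathbf 1_{\{f(m_{t-})<f(Y_{t-})\}}\der N^Y_t,\label{eq:Y}
\end{align}
with $m_t=\m^\alpha(\cE^N_t)$ and $\cE^N_t=N^{-1}\sum_{i=1}^N\delta_{X^i_t}$. The $W^i$ are Brownian motions, the $N^i$ are Poisson random measures with intensity $\lambda_J\der t\,\nu(\der z)$, and $N^Y$ is a Poisson clock of rate $\lambda_Y$. All are independent. If $f$ is locally Lipschitz, the drift is locally Lipschitz with linear growth, so solving between consecutive jump times gives a unique strong solution.

\begin{assumption}\label{ass}
The function $f$ is continuous and has a unique global minimizer $x_{\min}$. It is $C^3$ near $x_{\min}$, with $H:=\nabla^2f(x_{\min})>0$. Moreover, $\liminf_{|x|\to\infty}f(x)/|x|^2>0$.
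\end{assumption}

This is the assumption of \cite[Theorem~3.1]{Sha26}, with one derivative fewer and with continuity made explicit. By translation we take $x_{\min}=0$ and $f(0)=0$ throughout. There are then $\kappa>0$ and $\bar\kappa\ge1$ such that
\begin{equation}\label{eq:growth}
f(x)\ge\kappa|x|^2\ \text{ on }\R^d,\qquad f(x)\le\bar\kappa|x|^2\ \text{ on }B_1 .
\end{equation}

\subsection{Mean-field limit}

In the mean-field system, one explorer $X_t$ follows \eqref{eq:X}, the hunter follows \eqref{eq:Y}, and $m_t=\m^\alpha(\mu_t)$, where $\mu_t$ is the law of $X_t$ given $(Y_0,N^Y)$. We always fix a realization of $(Y_0,N^Y)$, so that $m$ and $Y$ are deterministic paths. A solution is required to have $t\mapsto m_t$ continuous. Existence is addressed in Remark~\ref{rem:exist}.

\subsection{Gaussian mixture representation}

We use a version of the decomposition in \cite[Section~2.2]{Sha26}. Let $\xi^i$ solve \eqref{eq:X} with $b=\mathrm M=0$ and $\xi^i_0=0$, and write $X^i_t=A^i_t+\xi^i_t$. The processes $\xi^i$ are independent. Given its jump times, $\xi^i_t$ has law $\mathcal N(0,V^i_tI_d)$. Dropping the index, we have $A_0=X_0$, $V_0=0$, and
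\begin{equation}\label{eq:AV}
\begin{aligned}
\dot A&=b-aA, & A&\mapsto\cos\phi\,A+(1-\cos\phi)\mathrm M\quad\text{at a jump},\\
\dot V&=\sigma^2-2aV,\qquad & V&\mapsto\cos^2\!\phi\,V+\sin^2\!\phi\,\sigma_J^2\quad\text{at a jump}.
\end{aligned}
\end{equation}
Let $v_-$ and $v_+$ be the smaller and the larger of $\sigma^2/(2a)$ and $\sigma_J^2$. Then
\[
v_-(1-e^{-2at})\le V_t\le v_+ .
\]
If $\tau$ is the last accepted jump of the hunter up to time $t$, then
\begin{equation}\label{eq:Yformula}
Y_t=e^{-\beta(t-\tau)}m_{\tau-}+\beta\int_\tau^te^{-\beta(t-s)}m_s\der s .
\end{equation}
If there is no such jump, this holds with $\tau=0$ and $Y_0$ in place of $m_{\tau-}$. Thus $Y_t$ is an average of $Y_0$ and past values of $m$, and $A_t$ is an average of $X_0$ and past values of $m$ and $Y$.

\subsection{Confinement}

Call the initial data \emph{$R$-admissible} if $|Y_0|\le R$ and the initial explorer distribution, $\mu_0$ or $\cE^N_0$, gives mass at least $1/2$ to $B_R$. Initial positions of particles are deterministic; random ones are covered by conditioning.

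For $K\ge R$, the \emph{clipped system} is \eqref{eq:X}--\eqref{eq:Y} with $m_t$ equal to the projection of $\m^\alpha(\cE^N_t)$ onto $B_K$. Clipping is part of the algorithm in \cite{BDP25}, whereas here it is a tool in the proof. Let $I_0=\{i:|X^i_0|\le R\}$. In the clipped system, $|Y_t|\le K$, and $|X^i_t|\le K+|\xi^i_t|$ for $i\in I_0$. If $K^2\ge4dv_+$, then $\PP(|\xi^i_t|>K)\le1/4$, and Hoeffding's inequality gives
\begin{equation}\label{eq:quarter}
\PP\bigl(\cE^N_t(B_{2K})<1/4\bigr)\le e^{-N/16},\qquad t\ge0 .
\end{equation}

Let $\mu^\alpha$ be the probability measure proportional to $e^{-\alpha f}\mu$. Its entropy relative to $\mu$ is nonnegative, so for every $r>0$,
\begin{equation}\label{eq:gibbs}
\kappa|\m^\alpha(\mu)|^2\le\int f\der\mu^\alpha\le-\frac1\alpha\log\int e^{-\alpha f}\der\mu\le\sup_{B_r}f+\frac1\alpha\log\frac1{\mu(B_r)} .
\end{equation}
We set
\[
\alpha_0=\max\Bigl\{1,\frac{2(a+2)^2}{\kappa\sigma^2}\Bigr\}.
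\]

\begin{lemma}\label{lem:conf}
Let $R>0$. There are $K\ge\max\{1,R,2\sqrt{dv_+}\}$ and $c_0,C>0$, depending only on $R$, $d$, $\kappa$, the parameters and an upper bound for $\sup_{B_{R+2}}f$, with the following properties for all $\alpha\ge\alpha_0$ and all $R$-admissible data.
\begin{itemize}
\item[(a)] If $f$ is locally Lipschitz, the original and clipped particle systems coincide on $[0,e^{c_0N}+1]$, except on an event of probability at most $Ce^{-c_0N}$.
\item[(b)] Every mean-field solution satisfies $|m_t|,|Y_t|\le K$ for all $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider the clipped system, with $K$ to be chosen. Let $\mathcal Z$ be the set of paths $z_t=\int_0^te^{-a(t-s)}v_s\der s$ on $[0,2]$ with $|v_s|\le aK$. By the Arzel\`a--Ascoli theorem, it has a finite $1$-net $\mathcal Z_0\subset\mathcal Z$ for the uniform norm.

Fix an integer $k\ge0$. If explorer $i$ does not jump in $(k,k+2]$, then for $t\in[0,2]$
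\[
X^i_{k+t}=e^{-at}X^i_k+Z_t+O^i_t,\qquad O^i_t=\sigma\int_0^te^{-a(t-s)}\der W^i_{k+s},
\]
where the random path $Z\in\mathcal Z$ is the same for all $i$. For $k\ge1$ let $I_k=\{i:|X^i_k|\le2K\}$. For $i\in I_k$ and $z\in\mathcal Z_0$, let $E_{i,z}$ be the event that $i$ does not jump in $(k,k+2]$ and
\[
\sup_{t\le2}\bigl|O^i_t+z_t+(t\wedge1)e^{-at}X^i_k\bigr|\le1 .
\]
The path added to $O^i$ here has the form $\int_0^te^{-a(t-s)}v_s\der s$ with $|v_s|\le(a+2)K$. Given the past at time $k$, the events $E_{i,z}$, $i\in I_k$, are independent. By the Cameron--Martin formula and the symmetry of the unit ball, each has probability at least
\[
p:=p_0e^{-(a+2)^2K^2/\sigma^2},\qquad p_0:=e^{-2\lambda_J}\PP\Bigl(\sup_{t\le2}|O^1_t|\le1\Bigr)>0 .
\]
By \eqref{eq:quarter} and Chernoff's bound, outside an event of probability $e^{-N/16}+|\mathcal Z_0|e^{-Np/32}$, at least $Np/8$ of these events occur for every $z\in\mathcal Z_0$.

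Choose $z$ within distance $1$ of $Z$. On $E_{i,z}$ we have $|X^i_{k+t}|\le2+(1-t)_+|X^i_k|$. We use this for $t\in[0,2]$ if $k=0$, and for $t\in[1,2]$ if $k\ge1$. A union bound over $k$ shows that, for small $c_0$, with probability at least $1-Ce^{-c_0N}$ we have $\cE^N_t(B_{R+2})\ge p/8$ for all $t\le e^{c_0N}+1$. On this event, \eqref{eq:gibbs} and $\alpha\ge\alpha_0$ give
\[
\kappa|\m^\alpha(\cE^N_t)|^2\le\sup_{B_{R+2}}f+\log(8/p_0)+\kappa K^2/2 .
\]
Choose $K$ so large that the right side is less than $\kappa K^2$. Then the projection is inactive.

(b) Suppose there is a first time $T$ with $|m_T|\ge K$. Before $T$, both $|m|$ and $|Y|$ are at most $K$, so $\mu_k(B_{2K})\ge3/8$ for $k\le T$. The path $Z$ is now deterministic, and we extend it after $T$ with $v=0$. The argument above with $z=Z$ gives $\mu_T(B_{R+2})\ge p/8$. Hence $|m_T|<K$, a contradiction.
\end{proof}

\begin{remark}\label{rem:exist}
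Mean-field solutions exist for $\alpha\ge\alpha_0$. On an interval between rings of $N^Y$, send a continuous $B_K$-valued path $m$ to the projection onto $B_K$ of $t\mapsto\m^\alpha(\mathcal L(X_t))$. The laws $\mathcal L(X_t)$ are tight and equicontinuous in time, uniformly in $m$, and $\m^\alpha$ is weakly continuous. The map is therefore continuous and compact, and Schauder's theorem gives a fixed point. Applying the acceptance rule at each ring and continuing gives a global clipped solution. The proof of (b) shows that the projection never acts.
\end{remark}

\section{Steady state and global convergence}\label{sec:mf}

We first find the form of a steady state for general parameters, and then show that there is exactly one and that it attracts every solution.

\subsection{Steady state}

The dynamics of $V$ in \eqref{eq:AV} preserves $[v_-,v_+]$ and contracts distances, so it has a unique invariant law there. Let $V^\star_t$ be the stationary solution with the same jump times as $V_t$. Then
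\begin{equation}\label{eq:Vconv}
\E|V_t-V_t^\star|\le v_+e^{-(2a+\lambda_J\sin^2\phi)t}\le v_+e^{-\lambda t}.
\end{equation}
Define $\rho_\star=\E\varphi_{V_0^\star}$. In a time-independent solution $(\mu,Y)$, equation \eqref{eq:Y} forces $Y=m$. Then $A_t\to m$, and $\xi_t$ converges in law to $\rho_\star$. The steady states are therefore exactly the pairs
\begin{equation}\label{eq:steady}
\bigl(\rho_\star(\cdot-m),\,m\bigr)\qquad\text{with}\qquad m=\m^\alpha\bigl(\rho_\star(\cdot-m)\bigr).
\end{equation}
Variance matching means $v_-=v_+$. In that case $\rho_\star$ is Gaussian and \eqref{eq:steady} is the equation solved in \cite[Theorem~3.1]{Sha26}.

\subsection{Uniqueness, bias and exponential convergence}

\begin{theorem}\label{thm:mf}
Let Assumption~\ref{ass} hold and let $0<\gamma<\min\{\beta,\lambda\}$. There is $\alpha_1$, depending only on $f$, $\gamma$ and the parameters, such that for $\alpha\ge\alpha_1$ the mean-field system has exactly one steady state $(\mu_\star,m_\alpha)$. As $\alpha\to\infty$,
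\begin{equation}\label{eq:bias}
m_\alpha=x_{\min}+\frac{\mathfrak b}{\alpha}+o(1/\alpha),\qquad
\mathfrak b=-\tfrac12H^{-1}\nabla\operatorname{tr}\bigl(H^{-1}\nabla^2f\bigr)(x_{\min}).
\end{equation}
For each $R$ there is $C_R$, independent of $\alpha$ and of the realization of $N^Y$, such that every solution with $|Y_0|+\int|x|\mu_0(\der x)\le R$ satisfies
\begin{equation}\label{eq:mfconv}
|Y_t-m_\alpha|+|m_t-m_\alpha|+\|\mu_t-\mu_\star\|_{\rm TV}\le C_Re^{-\gamma t},\qquad t\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi_\alpha$ be the probability measure with density proportional to $e^{-\alpha f}$. By \eqref{eq:growth} and the substitution $x=z/\sqrt\alpha$, for $\alpha\ge1$ we have $\int|x|^k\der\pi_\alpha\le C_k\alpha^{-k/2}$ and $\pi_\alpha(B_1)\ge c$. Dominated convergence gives $\alpha\int xx^\top\der\pi_\alpha\to H^{-1}$. Let $\chi$ be a smooth cutoff equal to $1$ near $0$ and supported where $f$ is $C^3$. Integration by parts gives
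\[
\int\chi\nabla f\der\pi_\alpha=\alpha^{-1}\int\nabla\chi\der\pi_\alpha=\mathcal O(\alpha^{-2}).
\]
We have $\chi\nabla f=Hx+\frac12D^3f(0)[x,x,\cdot]+o(|x|^2)$, with a remainder bounded by $C|x|^2$ on $\R^d$. Hence
\begin{equation}\label{eq:gibbsmean}
\alpha\int x\der\pi_\alpha\longrightarrow\mathfrak b .
\end{equation}
Writing $F=F(0)+(F-F(0))$, we obtain $|\int xF\der\pi_\alpha|\le C\|F\|_{C^1_b}/\alpha$. For a density $\rho$ we have $\m^\alpha(\rho)=\int x\rho\der\pi_\alpha/\int\rho\der\pi_\alpha$. Consequently, if two densities $\rho,\rho'$ have $C^1_b$ norm at most $D$ and are at least $1/D$ on $B_1$, then
\begin{equation}\label{eq:contr}
|\m^\alpha(\rho)|\le\frac{C_D}\alpha,\qquad
|\m^\alpha(\rho)-\m^\alpha(\rho')|\le\frac{C_D}\alpha\|\rho-\rho'\|_{C^1_b}.
\end{equation}

\emph{Existence and bias.} For large $\alpha$, \eqref{eq:contr} shows that $m\mapsto\m^\alpha(\rho_\star(\cdot-m))$ is a contraction of $B_1$. Its fixed point satisfies $|m_\alpha|\le C/\alpha$ and $\int(x-m_\alpha)\rho_\star(x-m_\alpha)\der\pi_\alpha=0$. Since $|\rho_\star(y)-\rho_\star(0)|\le C|y|^2$,
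\[
\Bigl|m_\alpha-\int x\der\pi_\alpha\Bigr|\le C\int|x-m_\alpha|^3\der\pi_\alpha\le C\alpha^{-3/2}.
\]
Together with \eqref{eq:gibbsmean}, this proves \eqref{eq:bias}.

\emph{A ball independent of the initial data.} For $t>0$, the law $\mu_t$ has density $\rho_t=\E\varphi_{V_t}(\cdot-A_t)$. By \eqref{eq:AV}, for every $y\in\R^d$,
\begin{equation}\label{eq:Abound}
\E|A_t-y|\le e^{-\lambda t}\E|X_0-y|+\lambda\int_0^te^{-\lambda(t-s)}\max\{|m_s-y|,|Y_s-y|\}\der s .
\end{equation}
Take $\alpha_1\ge\alpha_0$. Let $K_\infty=\limsup_{t\to\infty}\sup|m_t|$, where the supremum is over all $\alpha\ge\alpha_1$, all clock realizations and all solutions with data as in the statement. These data are $2R$-admissible, so $K_\infty<\infty$ by Lemma~\ref{lem:conf}.

By \eqref{eq:Yformula} and \eqref{eq:Abound}, the corresponding upper limits of $|Y_t|$ and $\E|A_t|$ are at most $K_\infty$. For large $t$ we thus have $\PP(|A_t|\le2K_\infty+1)\ge1/2$ and $V_t\ge v_-/2$. It follows that $\rho_t\ge ce^{-CK_\infty^2}$ on $B_1$, with $c,C$ independent of $R$. Now \eqref{eq:gibbs} gives
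\[
\kappa K_\infty^2\le\bar\kappa+C(1+K_\infty^2)/\alpha_1 .
\]
For large $\alpha_1$ this bounds $K_\infty$ independently of $R$. Hence there are $D$, independent of $R$, and a time $t_R$ such that $V_t\ge v_-/2$ and \eqref{eq:contr} applies to $\rho_t$ and $\rho_\star(\cdot-m_\alpha)$ for all $t\ge t_R$.

\emph{Contraction.} The map $(z,v)\mapsto\varphi_v(\cdot-z)$ is Lipschitz from $\R^d\times[v_-/2,v_+]$ to $C_b^1\cap L^1$. By \eqref{eq:Vconv}, for $t\ge t_R$,
\begin{equation}\label{eq:dens}
\|\rho_t-\rho_\star(\cdot-m_\alpha)\|_{C_b^1\cap L^1}\le C\bigl(\E|A_t-m_\alpha|+e^{-\lambda t}\bigr).
\end{equation}
Let $S_T=\sup_{t\le T}e^{\gamma t}|m_t-m_\alpha|$. Whichever jumps are accepted, \eqref{eq:Yformula} and then \eqref{eq:Abound} give, for $t\le T$,
\[
e^{\gamma t}|Y_t-m_\alpha|\le C_R+\frac{\beta S_T}{\beta-\gamma},\qquad
e^{\gamma t}\E|A_t-m_\alpha|\le C_R+\frac{\lambda\beta S_T}{(\lambda-\gamma)(\beta-\gamma)} .
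\]
We use Lemma~\ref{lem:conf} before $t_R$, and \eqref{eq:contr} with \eqref{eq:dens} afterwards. This yields $S_T\le C_R+C S_T/\alpha$, where $C$ is independent of $R$. After enlarging $\alpha_1$ we get $S_T\le2C_R$ for all $T$, and \eqref{eq:mfconv} follows. Every steady state has a finite first moment by \eqref{eq:steady}, so \eqref{eq:mfconv} also gives uniqueness.
\end{proof}

The expansion \eqref{eq:gibbsmean} is classical \cite{TK86}, and a fixed-point argument at large $\alpha$ is also central to \cite{FHKM26}. The coefficient $\mathfrak b$ involves none of the parameters of TSO. When $\mathfrak b\ne0$, no fixed choice of them improves the order $1/\alpha$.

\section{Accuracy with finitely many explorers}\label{sec:finite}

Subsections~\ref{sub:comp} and \ref{sub:corr} prepare the proof of the following theorem, which is completed in Subsection~\ref{sub:proof}. Subsection~\ref{sub:lower} shows that it is optimal. Throughout,
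\[
\eps=\alpha^{-1}+N^{-2/d}\le2 .
\]

\begin{theorem}[Laplace rate for the particle system]\label{thm:main}
Let $f$ be locally Lipschitz and satisfy Assumption~\ref{ass}, and let $R>0$. There are $c_0,C>0$ such that, for all $\alpha\ge\alpha_0$, all $N\ge1$ and all $R$-admissible initial data, the solution of \eqref{eq:X}--\eqref{eq:Y} satisfies
\begin{equation}\label{eq:main}
\bigl\||Y_t-x_{\min}|\wedge1\bigr\|_2\le C\Bigl(e^{-\beta t/2}+\frac1\alpha+\frac1{N^{2/d}}\Bigr),\qquad 0\le t\le e^{c_0N}.
\end{equation}
For the clipped system, \eqref{eq:main} holds for all $t\ge0$ and without truncation at $1$. In contrast, for $1\le t\le e^{c_0N}$ and $\delta>0$,
\begin{equation}\label{eq:nearest}
\PP\Bigl(\min_i|X^i_t-x_{\min}|\le\delta N^{-1/d}\Bigr)\le C\delta^d+Ce^{-c_0N}.
\end{equation}
\end{theorem}

At a fixed time we only bound the consensus point by $\sqrt\eps$. Up to an error $\eps$, however, it equals $H^{-1}\sum_i\nabla_i$ applied to a soft minimum of the values $f(X^i)$. Such a derivative has a small time average along Brownian paths, and the hunter performs this averaging. We capture the cancellation by an approximate solution of a Poisson equation, in the manner of \cite{PSV77,KV86}. Related gains from averaging appear in \cite{Dav07} for derivatives along Brownian paths and in \cite{PJ92} for stochastic approximation. The work here lies in making the estimates uniform in $\alpha$ and $N$.

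From now on, unless stated otherwise, $X_t=(X^1_t,\dots,X^N_t)$, $Y_t$ and $m_t$ refer to the clipped system, with $K$ from Lemma~\ref{lem:conf}.

\subsection{Comparison with independent samples}\label{sub:comp}

The next lemma is a many-particle version of the density bounds for Brownian motion with bounded adapted drift; see \cite{QZ02,BK14} for one particle.

\begin{lemma}\label{lem:comp}
For $t\ge1$, every Borel function $q:\R^d\to[0,1]$ and every integer $k\ge1$,
\begin{align}
\E\Bigl(\sum_iq(X^i_t)\Bigr)^k&\le C_k(n+n^k),\qquad n=N\int q,\label{eq:up}\\
\E\exp\Bigl(-\sum_iq(X^i_t)\Bigr)&\le2\exp\Bigl(-cN\int_{B_1}q\Bigr).\label{eq:low}
\end{align}
The constants depend only on $k$, $K$, $d$ and the parameters.
\end{lemma}

\begin{proof}
It suffices to treat continuous compactly supported $q$. Indeed, \eqref{eq:up} for such $q$ shows that each $X^i_t$ has a density, and the general case follows by approximation.

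For $s\in[t-1,t]$, put $\bar X^i_s=e^{-a(t-s)}X^i_s$ and $\sigma_s=\sigma e^{-a(t-s)}$. Between jumps, $\bar X^i$ has diffusion coefficient $\sigma_s$ and a drift of norm at most $B\sigma_s^2$, where $B=aKe^a/\sigma^2$. Given the past, its position after a jump has a density bounded by a constant.

Young's inequality gives $B|x|/v\le\sqrt v\,|x|^2/(2v^2)+B^2/(2\sqrt v)$. Since $\partial_v\varphi_v=(|x|^2/(2v^2)-d/(2v))\varphi_v$, convolution with $q$ yields
\begin{equation}\label{eq:harnack}
B|\nabla P_vq|\le\sqrt v\,\partial_vP_vq+Dv^{-1/2}P_vq,\qquad D=(d+B^2)/2 .
\end{equation}
Define $\tau^\pm_s$ and $k^\pm_s$ by
\[
\int_0^{\tau_s^\pm}\frac{\der v}{1\pm\sqrt v}=\int_s^t\sigma_u^2\der u,\qquad
k_s^\pm=D\int_s^t\frac{\sigma_u^2}{\sqrt{\tau_u^\pm}}\der u ,
\]
with $\tau_s^-<1$. Then $c(t-s)\le\tau_s^\pm\le C(t-s)$, so $k^\pm$ is bounded. Also $\dot\tau^\pm_s=-\sigma_s^2(1\pm\sqrt{\tau_s^\pm})$. Set
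\[
S^{i,+}_s=e^{k_s^+}P_{\tau_s^+}q(\bar X^i_s)+C_1(t-s)\int q,\qquad
S^{i,-}_s=e^{-k_s^--\lambda_J(t-s)}P_{\tau_s^-}q(\bar X^i_s).
\]
By It\^o's formula and \eqref{eq:harnack}, $S^{i,+}$ is a supermartingale for large $C_1$, and $S^{i,-}$ is a submartingale. Here we use that the jump part of the generator applied to $P_vq$ lies between $-\lambda_JP_vq$ and $C\int q$. Both processes are bounded and end at $q(X^i_t)$. Moreover, $S^{i,+}_{t-1}\le C\int q$ and $0\le S^{i,-}\le1$, and $S^{i,-}_{t-1}\ge c\int_{B_1}q$ when $|X^i_{t-1}|\le2K$.

Processes belonging to different explorers have zero quadratic covariation. Hence $\prod_{i\in I}S^{i,+}$, for any index set $I$, and $\prod_i(1-S^{i,-}/2)$ are supermartingales. The first gives $\E\prod_{i\in I}q(X^i_t)\le(C\int q)^{|I|}$. Expanding the $k$-th power and using $q\le1$ proves \eqref{eq:up}. The second, with $e^{-q}\le1-q/2$ and \eqref{eq:quarter}, bounds the left side of \eqref{eq:low} by $\exp(-cN\int_{B_1}q)+e^{-N/16}$. Since $\int_{B_1}q\le|B_1|$, decreasing $c$ proves \eqref{eq:low}.
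\end{proof}

For a function $h$ and a configuration $x=(x_1,\dots,x_N)$, let
\[
w^h_i=\frac{e^{-\alpha h(x_i)}}{\sum_je^{-\alpha h(x_j)}},\qquad Q_h(x)=\sum_iw^h_i|x_i|^2 .
\]

\begin{lemma}\label{lem:Q}
Let $h$ be continuous and satisfy \eqref{eq:growth}. Then $\|Q_h(X_t)\wedge1\|_k\le C_k\eps$ for $t\ge1$ and $k\ge1$. If $h\le\bar\kappa|x|^2$ on all of $\R^d$, then $\|Q_h(X_t)\|_k\le C_k\eps$. The constants depend on $h$ only through $\kappa$ and $\bar\kappa$.
\end{lemma}

\begin{proof}
Let $S_j=\sum_ie^{-h(X^i_t)/(j\eps)}$ for $j=1,2$, and let $n=N\eps^{d/2}\ge1$. The weighted mean of $h$ is nonincreasing in $\alpha$, and $\alpha\ge1/\eps$. With Jensen's inequality this gives
\[
\kappa Q_h\le\frac1{S_1}\sum_ih(X^i_t)e^{-h(X^i_t)/\eps}\le2\eps\log(S_2/S_1).
\]
Let $1\le y\le1/\eps$. By \eqref{eq:up}, $\PP(S_2>ne^y)\le Ce^{-y}$. If $S_1<ne^{-y}$, then fewer than $n$ explorers lie in the ball of radius $\sqrt{\eps y/\bar\kappa}\le1$. Applying \eqref{eq:low} to $1/n$ times the indicator of this ball gives $\PP(S_1<ne^{-y})\le Ce^{-cy^{d/2}}$. Therefore
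\[
\PP(\kappa Q_h>4\eps y)\le Ce^{-c\sqrt y},\qquad1\le y\le1/\eps .
\]
This proves the first claim, and also $\PP(Q_h>4/\kappa)\le Ce^{-c/\sqrt\eps}$. Both are trivial if $\eps>1$.

The middle inequality of \eqref{eq:gibbs} and Jensen's inequality give $\kappa Q_h\le\log2+|I_0|^{-1}\sum_{i\in I_0}h(X^i_t)$. Under the global upper bound on $h$, every moment of the right side is bounded. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Since $|m_t|^2\le Q_f\wedge K^2$, we have $\|m_t\|_4\le C\sqrt\eps$ for $t\ge1$. By \eqref{eq:Y} and Young's inequality, $\frac{\der}{\der t}\E|Y_t|^4\le-2\beta\E|Y_t|^4+C\E|m_t|^4$. This gives the preliminary estimate
\begin{equation}\label{eq:apriori}
\|m_t\|_4+\|Y_t\|_4\le C\sqrt{\eps_t},\qquad \eps_t:=\eps+e^{-\beta t},\quad t\ge1 .
\end{equation}

\subsection{A corrector for the weighted gradient}\label{sub:corr}

Let $h\in C^3(\R^d)$ have derivatives of at most polynomial growth, and suppose that for some $L\ge2$
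\begin{equation}\label{eq:h}
h(0)=0,\qquad x\cdot\nabla h(x)\ge|x|^2/L,\qquad|\nabla h(x)|\le L|x| .
\end{equation}
Then $|x|^2/(2L)\le h\le L|x|^2/2$. Define the weighted gradient $\bar g(x)=\sum_iw^h_i\nabla h(x_i)$.

\begin{lemma}\label{lem:corr}
There is $G\in C^2_b(\R^{dN};\R^d)$ such that, for $t\ge1$,
\[
\der G(X_t)=\bigl(-\bar g(X_t)+\mathcal R_t\bigr)\der t+\der\mathcal M_t,
\]
where $\mathcal M$ is a square-integrable martingale and
\[
\|G(X_t)\|_2\le C\eps,\qquad
\|\mathcal R_t\|_2\le C\bigl(\eps+\sqrt\eps\,\|b_t\|_4\bigr),\qquad
\frac{\der}{\der t}\E|\mathcal M_t|^2\le C\eps^2 .
\]
The constant depends only on $L$, $K$, $d$ and the parameters.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} We use the Gumbel representation of Gibbs weights to reduce to product functions, on which the heat flow is explicit. For $\ell\le1$ and $0\le u\le1$, put
\[
q_\ell=1-\exp\bigl(-e^{\alpha(\ell-h)}\bigr),\qquad
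\Pi_{\ell,u}(x)=\prod_j\bigl(1-P_uq_\ell(x_j)\bigr),\qquad
g_{\ell,u}=\sum_i\nabla_i\Pi_{\ell,u}.
\]
With $S=\sum_je^{-\alpha h(x_j)}$ we have $\Pi_{\ell,0}=\exp(-e^{\alpha\ell}S)$ and $g_{\ell,0}=\alpha e^{\alpha\ell}S\,\Pi_{\ell,0}\,\bar g$. Hence $\int_{-\infty}^1g_{\ell,0}\der\ell=(1-\Pi_{1,0})\bar g$. Define
\[
G=\frac1{\sigma^2}\int_{-\infty}^1\int_0^1g_{\ell,u}\der u\der\ell .
\]
For fixed $\alpha$ and $N$, the $C^2_b$ norm of $g_{\ell,u}$ is $\mathcal O(e^{\alpha\ell})$ uniformly in $u$. Thus $G\in C_b^2$, and we may differentiate under the integrals. Since $\partial_ug_{\ell,u}=\frac12\sum_i\Delta_ig_{\ell,u}$,
\[
\frac{\sigma^2}2\sum_i\Delta_iG=-\bar g+\Pi_{1,0}\,\bar g+\int_{-\infty}^1g_{\ell,1}\der\ell .
\]
Let $J_{i,z}F$ denote the increment of $F(X_t)$ when explorer $i$ jumps with mark $z$. It\^o's formula gives the stated decomposition, with
\begin{align}
\mathcal R_t&=\Pi_{1,0}\,\bar g+\int_{-\infty}^1g_{\ell,1}\der\ell+\sum_i(b_t-aX^i_t)\cdot\nabla_iG+\lambda_J\sum_i\int J_{i,z}G\,\nu(\der z),\label{eq:R}\\
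\frac{\der}{\der t}\E|\mathcal M_t|^2&=\E\Bigl[\sigma^2\sum_i|\nabla_iG|^2+\lambda_J\sum_i\int|J_{i,z}G|^2\nu(\der z)\Bigr].\label{eq:M}
\end{align}

\emph{Step 2: one-particle estimates.} Write $\ell_\pm=\max\{\pm\ell,0\}$ and
\[
r=r_\ell=(\ell_++1/\alpha)^{1/2}\le\sqrt2,\qquad n=n_\ell=Nr^de^{-\alpha\ell_-}.
\]
The function $q_\ell$ lies between $\frac12\min\{1,e^{\alpha(\ell-h)}\}$ and $\min\{1,e^{\alpha(\ell-h)}\}$. Since $\alpha\ge r^{-2}$,
\[
q_\ell(x)\le e^{1-\alpha\ell_-}e^{-|x|^2/(2Lr^2)}\ \text{ on }\R^d,\qquad
q_\ell\ge\tfrac12e^{-1-\alpha\ell_-}\ \text{ on }B_{r/\sqrt L}\subset B_1 .
\]
By \eqref{eq:h}, $|\nabla q_\ell|\le-L^2\frac{x}{|x|}\cdot\nabla q_\ell$. Integrating by parts along rays to handle the gradient, we obtain
\begin{equation}\label{eq:profile}
N\int\Bigl(1+\frac{|x|}r\Bigr)q_\ell+N\int(r+|x|)|\nabla q_\ell|\le Cn,\qquad N\int_{B_1}q_\ell\ge cn .
\end{equation}
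Fix $0<u\le1$, and set
\[
\theta=\sqrt u/r,\qquad p=P_uq_\ell,\qquad\psi=\sqrt u\,|\nabla p|+u|\nabla^2p|,\qquad\bar p=p+\psi .
\]
Bounds on the derivatives of the Gaussian kernel give $\bar p\le CP_{2u}q_\ell$ and $\psi\le C\sqrt u\,P_{2u}|\nabla q_\ell|$. With \eqref{eq:profile} and the Gaussian upper bound on $q_\ell$, these imply
\begin{equation}\label{eq:one}
\begin{gathered}
\bar p\le C\min\{1,1/\theta\},\qquad|x|\psi\le C,\qquad N\int_{B_1}p\ge cn,\\
N\int\bar p\le Cn,\qquad N\int\psi\le Cn\min\{1,\theta\},\qquad N\int|x|\psi\le Cn\sqrt u .
\end{gathered}
\end{equation}
For the last two bounds, we use $\psi\le CP_{2u}q_\ell$ when $\theta\ge1$ and the gradient bound when $\theta\le1$. In particular, $N\int\psi^2\le Cn\min\{\theta,1/\theta\}$.

\emph{Step 3: estimates on $g=g_{\ell,u}$.} Put
\[
\Xi(x)=\Bigl(1+\sum_j\psi(x_j)\Bigr)\exp\Bigl(-\sum_jp(x_j)\Bigr).
\]
The product of the factors $1-p(x_j)$, with at most two omitted, is at most $\exp(2-\sum_jp(x_j))$. If $g^{(i)}$ denotes $g$ for the configuration without $x_i$, then
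\[
g(x)=-\nabla p(x_i)\prod_{j\ne i}(1-p(x_j))+(1-p(x_i))\,g^{(i)} .
\]
Writing $x^{i\to y}$ for $x$ with $x_i$ replaced by $y$, we deduce
\begin{equation}\label{eq:point}
\begin{gathered}
|g|\le Cu^{-1/2}\,\Xi\sum_j\psi(x_j),\qquad|\nabla_ig|\le Cu^{-1}\psi(x_i)\,\Xi,\\
|g(x^{i\to y})-g(x)|\le Cu^{-1/2}\bigl(\bar p(x_i)+\bar p(y)\bigr)\Xi(x).
\end{gathered}
\end{equation}
The landing point $y$ of a jump has a bounded density, so the $\nu$-averages of $\bar p(y)$ and $\bar p(y)^2$ are at most $Cn/N$.

Now evaluate at $X_t$. By Lemma~\ref{lem:comp}, \eqref{eq:one} and H\"older's inequality, $\|\Xi\|_8\le Ce^{-cn}$. Suppose $0\le F\le C$ and $N\int F\le C\delta n$ with $\delta\le1$, and let $\Sigma=\sum_iF(X^i_t)$. By \eqref{eq:up}, $\|\Sigma+\sqrt\Sigma\|_8\le C\delta^{1/8}(n^{1/8}+n)$. After decreasing $c$, we get
\[
\|(\Sigma+\sqrt\Sigma)\,\Xi\|_4\le C\delta^{1/8}\omega_\ell,\qquad
\|(n+\sqrt n)\,\Xi\|_4\le C\omega_\ell,\qquad\omega_\ell:=n^{1/8}e^{-cn}.
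\]
We apply this in \eqref{eq:point}, taking in turn $F=\bar p$, $|x|\psi$, $\psi^2$ and $\psi$:
\begin{align}
\Bigl\||g|+\sum_i\int|J_{i,z}g|\der\nu+\Bigl(\sum_i\int|J_{i,z}g|^2\der\nu\Bigr)^{1/2}\Bigr\|_4&\le Cu^{-1/2}\omega_\ell,\label{eq:e1}\\
\Bigl\|\sum_i|X^i_t||\nabla_ig|\Bigr\|_4&\le Cu^{-15/16}\omega_\ell,\label{eq:e2}\\
\Bigl\|\Bigl(\sum_i|\nabla_ig|^2\Bigr)^{1/2}\Bigr\|_4&\le Cu^{-1}\min\{\theta,1/\theta\}^{1/8}\omega_\ell,\label{eq:e3}\\
\Bigl\|\sum_i|\nabla_ig|\Bigr\|_4&\le Cu^{-1}\theta^{1/16}\omega_\ell .\label{eq:e4}
\end{align}
The last line uses $\min\{1,\theta\}^{1/8}\le\theta^{1/16}$.

\emph{Step 4: integration.} The integrals over $u\in(0,1]$ of the right sides of \eqref{eq:e1}--\eqref{eq:e3} are at most $C\omega_\ell$. For \eqref{eq:e3}, this follows from $\der u/u=2\der\theta/\theta$. The integral of the right side of \eqref{eq:e4} is at most $Cr_\ell^{-1/16}\omega_\ell$.

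For $\ell<0$ we have $\der\ell=\der n/(\alpha n)$, and for $\ell>0$ we have $n_\ell\ge N\ell^{d/2}$. Hence, for each fixed $s>0$,
\begin{equation}\label{eq:ell}
\int_{-\infty}^1n_\ell^se^{-cn_\ell}\der\ell\le\frac1\alpha\int_0^\infty n^{s-1}e^{-cn}\der n+C\int_0^\infty e^{-cN\ell^{d/2}/2}\der\ell\le C\eps .
\end{equation}
By Minkowski's inequality, the left sides of \eqref{eq:e1}--\eqref{eq:e3} with $G$ in place of $g$ are at most $C\eps$. The same bound holds for $\|\int_{-\infty}^1g_{\ell,1}\der\ell\|_4$.

Next, $r^2\ge\max\{1/\alpha,(n/N)^{2/d}\}\ge\frac12\eps\min\{1,n\}^2$. Therefore
\[
r_\ell^{-1/16}\omega_\ell\le C\eps^{-1/32}(n^{1/16}+n^{1/8})e^{-cn},
\]
and \eqref{eq:ell} gives $\|\sum_i|\nabla_iG|\|_4\le C\eps^{31/32}\le C\sqrt\eps$.

Finally, \eqref{eq:low} and \eqref{eq:profile} give $\|\Pi_{1,0}\|_4\le Ce^{-cN}\le C\eps$. Since $|\bar g|\le L\sqrt{Q_h}$, Lemma~\ref{lem:Q} gives $\|\bar g\|_4\le C$. Inserting these bounds in \eqref{eq:R} and \eqref{eq:M} proves the lemma.
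\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sub:proof}

\begin{proof}
We first replace $f$ by a regular function. Let $\chi$ be a smooth cutoff equal to $1$ on $B_1$ and supported in $B_2$, and set
\[
h(x)=\tfrac12x\cdot Hx+\chi(x/\varrho)\bigl(f(x)-\tfrac12x\cdot Hx\bigr).
\]
Then $|\nabla h(x)-Hx|\le C|x|^2\mathbf 1_{\{|x|\le2\varrho\}}$, with $C$ independent of small $\varrho$. Fix $\varrho\le1$ so small that $h$ is $C^3$ and satisfies \eqref{eq:h} for some $L$.

Let $m^0$ be the weighted average of the explorers in $B_\varrho$, or $0$ if there are none. It is the same for $f$ and $h$, since they agree on $B_\varrho$. For either set of weights,
\[
\Bigl|\sum_iw_ix_i-m^0\Bigr|\le2\sum_{|x_i|>\varrho}w_i|x_i|\le\frac{2}{\varrho}\sum_iw_i|x_i|^2 .
\]
The projection onto $B_K$ is $1$-Lipschitz and fixes $m^0$. Also $|\bar g-H\sum_iw_i^hx_i|\le CQ_h$. Thus $|m_t-H^{-1}\bar g|\le C(Q_f\wedge1+Q_h)$, and Lemma~\ref{lem:Q} gives
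\begin{equation}\label{eq:mg}
\|m_t-H^{-1}\bar g(X_t)\|_2\le C\eps,\qquad t\ge1 .
\end{equation}

Consider the corrected position $U_t=Y_t+\beta H^{-1}G(X_t)$. Between rings of $N^Y$,
\[
\der U_t=(-\beta U_t+\mathcal R'_t)\der t+\beta H^{-1}\der\mathcal M_t,\qquad
\mathcal R'_t=\beta(m_t-H^{-1}\bar g)+\beta H^{-1}(\beta G+\mathcal R_t).
\]
By \eqref{eq:mg}, Lemma~\ref{lem:corr} and \eqref{eq:apriori}, we have $\|\mathcal R'_t\|_2\le C\eps_t$.

The acceptance rule prevents the jumps of the hunter from undoing the averaging. Put $|x|_H=(x\cdot Hx)^{1/2}$. On $B_K$ we have $\bigl|2f(x)-|x|_H^2\bigr|\le C|x|^3$, and hence $\bigl|\sqrt{2f(x)}-|x|_H\bigr|\le C|x|^2$. If $m,y\in B_K$ and $f(m)<f(y)$, then $|m|\le C|y|$, and it follows that
\[
|m|_H\le|y|_H+C|y|^2 .
\]
No explorer jumps at a ring of $N^Y$. Therefore, at every ring,
\[
|U_t|_H\le|U_{t-}|_H+C\bigl(|Y_{t-}|^2+|G(X_{t-})|\bigr).
\]
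At a deterministic time $t\ge1$, the last bracket has $L^2$ norm at most $C\eps_t$, by \eqref{eq:apriori} and Lemma~\ref{lem:corr}. It\^o's formula and the compensation formula for $N^Y$ now give, for almost every $t\ge1$,
\[
\frac{\der}{\der t}\E|U_t|_H^2\le-2\beta\E|U_t|_H^2+C\eps_t\|U_t\|_2+C\eps_t^2\le-\beta\E|U_t|_H^2+C(\eps^2+e^{-2\beta t}).
\]
Since $\|U_1\|_2\le C$, Gronwall's inequality yields $\|U_t\|_2\le C(e^{-\beta t/2}+\eps)$. As $\|G(X_t)\|_2\le C\eps$, the same bound holds for $\|Y_t\|_2$. For $t\le1$ it follows from $|Y_t|\le K$.

This proves the claim for the clipped system. Lemma~\ref{lem:conf}(a) transfers it to the original system, because $e^{-c_0N/2}\le CN^{-2/d}$. Finally, \eqref{eq:nearest} follows from Lemma~\ref{lem:conf}(a) and from \eqref{eq:up} with $k=1$, applied to the indicator of $B_{\delta N^{-1/d}}$.
\end{proof}

\subsection{Optimality}\label{sub:lower}

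\begin{theorem}\label{thm:lower}
Fix $d$, $R$ and the parameters. There are a smooth $f$ satisfying Assumption~\ref{ass} and constants $\eps_0,c_0>0$ with the following property. If $\eps\le\eps_0$, the initial data are $R$-admissible and $1+\beta^{-1}\log(1/\eps)\le t\le e^{c_0N}$, then the hunter of the original particle system satisfies
\[
\sup_{s\in[t,t+1]}\bigl\||Y_s-x_{\min}|\wedge1\bigr\|_2\ge\frac1\alpha+\frac1{N^{2/d}} .
\]
\end{theorem}

\begin{proof}
Let $\mathbf e$ be a unit vector. For $\vartheta\ge1$, define
\[
f(x)=\tfrac12|x|^2+\tfrac16(\mathbf e\cdot x)\,\Theta(|x|),\qquad\Theta(r)=\frac{\vartheta r^2}{\sqrt{1+\vartheta^2r^2}} .
\]
Since $0\le\Theta(r)\le r$ and $0\le\Theta'\le2$,
\begin{equation}\label{eq:ex}
|\nabla f(x)-x|\le|x|/2,\qquad\mathbf e\cdot(\nabla f(x)-x)\ge\Theta(|x|)/6 .
\end{equation}
Thus $f$ satisfies Assumption~\ref{ass} with $H=I_d$, and $h=f$ satisfies \eqref{eq:h} with $L=2$. The constants in Lemmas~\ref{lem:conf} and \ref{lem:comp}--\ref{lem:corr} and in \eqref{eq:apriori} can therefore be taken independent of $\vartheta$. The same is true of $c$ and $C$ below. We take $\eps_0\le\min\{\vartheta^{-2},1/\alpha_0\}$ and first consider the clipped system.

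We claim that there is $\delta\in(0,1]$, independent of $\vartheta$, $\alpha$ and $N$, such that for $s\ge1$
\begin{equation}\label{eq:half}
\PP\bigl(\text{the explorers in }B_{\delta\sqrt\eps}\text{ carry more than half the weight at time }s\bigr)\le\tfrac12e^{-\lambda_Y}.
\end{equation}
Let $n=N\alpha^{-d/2}$. By \eqref{eq:up}, the number of explorers in this ball has mean at most $C\delta^d(1+n)$. Fix $n_0\ge1$. If $n\le n_0$, the probability in \eqref{eq:half} is at most $C\delta^d(1+n_0)$. If $n>n_0$, we apply \eqref{eq:low} with $q=e^{-\alpha f}$. For some $c_1>0$, it gives $\sum_ie^{-\alpha f(X^i_s)}\ge c_1n$ outside an event of probability $2e^{-c_1n_0}$. By Markov's inequality, the ball contains more than $c_1n/2$ explorers with probability at most $C\delta^d$. Choosing $n_0$ large and then $\delta$ small proves the claim.

Let $\Gamma_s=\mathbf e\cdot(\bar g(X_s)-\m^\alpha(\cE^N_s))$. By \eqref{eq:ex}, $\Gamma_s\ge0$ always, and $\Gamma_s\ge\Theta(\delta\sqrt\eps)/12\ge c\vartheta\eps$ outside the event in \eqref{eq:half}. Let $E$ be the event that $N^Y$ does not ring in $[t,t+1]$. Since $\PP(E)=e^{-\lambda_Y}$,
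\begin{equation}\label{eq:Gamma}
\E\Bigl[\mathbf 1_E\int_t^{t+1}\Gamma_s\der s\Bigr]\ge c\vartheta\eps .
\end{equation}

We now bound the same quantity from above. Since $\eps_s\le2\eps$ for $s\ge t$, Lemma~\ref{lem:corr} and \eqref{eq:apriori} give $\|\int_t^{t+1}\bar g(X_s)\der s\|_2\le C\eps$. The clipping error $|m_s-\m^\alpha(\cE^N_s)|$ is at most $Q_f/K$, which has mean at most $C\eps$. On $E$, equation \eqref{eq:Y} gives
\[
\int_t^{t+1}m_s\der s=\frac{Y_{t+1}-Y_t}\beta+\int_t^{t+1}Y_s\der s .
\]
Combining these facts with \eqref{eq:Gamma}, we obtain
\[
c\vartheta\eps\le C\eps+(1+2/\beta)\sup_{s\in[t,t+1]}\|Y_s\|_2 .
\]
Fix $\vartheta$ so large that the supremum is at least $2K\eps$. Since $|Y_s|\wedge1\ge|Y_s|/K$, the clipped system satisfies the claim with $2\eps$ on the right. By Lemma~\ref{lem:conf}(a), passing to the original system costs at most $Ce^{-c_0N/2}$. This is at most $\eps$ when $\eps_0$ is small, since $N\ge\eps^{-d/2}$.
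\end{proof}

\section{Concluding Remarks}

The order $1/\alpha$ found in \cite{Sha26} for a Gaussian steady state is reached by the TSO dynamics for all parameter values. In the mean-field limit the convergence is global and exponential, and the leading bias depends only on $f$. With $N$ explorers the error is of order $\alpha^{-1}+N^{-2/d}$, and this cannot be improved under Assumption~\ref{ass}. In particular, every $\alpha\ge\max\{\alpha_0,N^{2/d}\}$ gives the rate $N^{-2/d}$, so taking $\alpha$ too large does no harm. The relaxation of the hunter averages out the fluctuations of the consensus point, and the acceptance rule keeps its jumps from reintroducing them.

Our results concern continuous time and count explorers, not evaluations of $f$. We have not determined how small a time step must be to retain the gain from averaging. The constants depend on the dimension and on the initial radius $R$, and we have not optimized this dependence. Finally, for the unclipped particle system we prove nothing beyond times exponential in $N$.

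\end{document}
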